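\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\HH}{\mathbb H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}. }
\newcommand{\eop}{\hfill$\Box$\par}

\title{\bf Fourier-type monitoring for strict stationarity\\ with windows of growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the characteristic function detector of Lee, Meintanis and Pretorius when the dimension $m$ of the monitored distribution grows with the training size $T$. Under strong mixing we obtain a Gaussian approximation with a polynomial rate, valid over the whole closed-end or open-end monitoring period. For the Gaussian weight and rapidly mixing series we locate the dimension at which the approximation breaks down. It is $m\sim 2\log T/H$, where $H$ is an entropy rate, whenever that rate exists. This threshold applies to a detector with its near-diagonal terms deleted, and to the original detector under a further condition which independent data always satisfy. A monitor with growing $m$ has asymptotically exact level and detects every change in the law of a mixing process.
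\end{abstract}

\section{Introduction}

Strict stationarity concerns all finite-dimensional distributions of a time series. Procedures for checking it usually fix a dimension $m$ and examine the law of $m$ consecutive observations, so they are not designed to find a change that leaves this law intact. The natural remedy is to increase $m$ with the sample size. This paper determines how fast that can be done.

We work in the monitoring framework of Chu et al.\ (1996) and Horv\'ath et al.\ (2004). Retrospective methods based on the joint empirical characteristic function (ECF) are given by Hong et al.\ (2017) and McGonigle and Cho (2025). Lee, Meintanis and Pretorius (2019), henceforth LMP, introduced an ECF monitor. Their limit theorems assume a fixed $m$, a finite horizon and mixing coefficients of order $n^{-\nu}$ with $\nu>4$. For weighted detectors they also discard an initial part of the monitoring period. LMP leave the removal of this last restriction open, and they suggest that $m$ could grow with the training size $T$. The limit they state needs a correction; see Remark 1.

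The closest later work is that of Boniece et al.\ (2025, 2026), who treat kernel monitors for independent and for $L^p$-approximable data. They obtain limits with the correct infinite-dimensional form, over closed and open horizons. They also cover unbounded kernels and Page-type schemes, which we do not consider. Zhang et al.\ (2026) give pivotal monitors for the marginal law of object-valued series. These results concern a fixed observation space. For independent vectors of growing dimension, degenerate $U$-statistics are studied by D\"obler et al.\ (2022), Gao and Shao (2023) and Huang et al.\ (2023); see also Cai and Hu (2026). In our problem the vectors are overlapping windows of a mixing series. Moreover, the fluctuations of the detector can be exponentially small in $m$, and much smaller than $1/T$.

Theorem 1 below bounds the Kolmogorov distance between the maximal detector and its Gaussian counterpart, for every $m$ and every weight function. It requires only $\nu=3$, discards no initial period and allows an infinite horizon. Theorem 2, the main result, shows for the Gaussian weight that a single moment ratio governs both the validity and the failure of this approximation. It yields the threshold $m\sim2\log T/H$, with an explicit $H$ for independent and for Gaussian ARMA data. No assumption on long-run variances is needed. Thresholds of this kind are familiar from sums of random exponentials (Ben Arous et al., 2005) and word matches (Lippert et al., 2002). The proofs combine the replacement method for quadratic forms (Rotar', 1979) with the expansion used by Rio (1995) for mixing sums.

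Sections 2 and 3 define the statistics and the stopping rules, and Section 4 contains the limit theory. Section 5 treats critical values and consistency. Section 6 computes the threshold in two examples and Section 7 concludes. Proofs are collected in the Appendix.

\section{ECF statistics}

Let $\{X_j\}_{j\in\mathbb Z}$ be a real time series and put $\Upsilon_j=(X_{j-m+1},\ldots,X_j)'$. The null hypothesis ${\cal H}_0$ is that $\{X_j\}$ is strictly stationary. The training data are $\Upsilon_1,\ldots,\Upsilon_T$, so $T$ counts windows, as it does in the limit theorems of LMP. Write $\widehat\psi_n(u)=n^{-1}\sum_{j=1}^ne^{iu'\Upsilon_j}$ and let $w$ be a symmetric probability density on $\mathbb R^m$. The criterion of LMP, multiplied by $T$, is
\[
U_t=T\int|\widehat\psi_{T+t}(u)-\widehat\psi_T(u)|^2w(u)du=\sum_{i,j}\omega_{ij}(t)K_{ij}.
\]
Here $K_{ij}=K(\Upsilon_i,\Upsilon_j)$ with $K(x,y)=\int\cos(u'(x-y))w(u)du$, and
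\[
s_t=\frac t{T+t},\qquad
\omega_{ij}(t)=\frac{\omega_i(t)\omega_j(t)}T,\qquad
\omega_i(t)=\begin{cases}-s_t,&1\le i\le T,\\ 1-s_t,&T<i\le T+t,\\ 0,&\text{otherwise.}\end{cases}
\]
Direct calculation gives
\begin{equation}\label{omega}
\sum_i\omega_i(t)=0,\qquad \frac1T\sum_i\omega_i(t)\omega_i(t')=\min(s_t,s_{t'}),\qquad
\Big|\sum_i\omega_{i,i+h}(t)-s_t\Big|\le\frac{4|h|}T .
\end{equation}
The Gaussian weight $w(u)=(a/\pi)^{m/2}e^{-a\|u\|^2}$ corresponds to
\begin{equation}\label{gauss}
K(x,y)=e^{-\|x-y\|^2/4a}.
\end{equation}

For large $m$, windows that are close in time can be far more alike than distant ones. We therefore also consider a criterion that omits such pairs, following an idea of Theiler (1986). For an integer $b$, let
\[
U_t^\circ=\sum_{|i-j|>2b}\omega_{ij}(t)(K_{ij}-\widehat\kappa),
\]
where $\widehat\kappa$ is the average of $K_{ij}$ over the training pairs with $|i-j|>2b$.

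\section{Detector statistics and stopping rule}

Fix $\gamma\in[0,1/2)$ and $L\in\{1,2,\ldots,\infty\}$. Put $s_*=L/(1+L)$, with $s_*=1$ in the open-end case $L=\infty$. The detector of LMP, with boundary function $q_\gamma(x)=(1+x)\{x/(1+x)\}^\gamma$, is $\Delta_{T,t}=s_t^{-2\gamma}U_t$. Its off-diagonal version is $\Delta^\circ_{T,t}=s_t^{-2\gamma}U_t^\circ$. An alarm is raised at the first $t\le LT$ for which the chosen detector exceeds a critical value. The probability of an alarm is thus determined by the laws of
\[
M_T=\sup_{1\le t\le LT}\Delta_{T,t}\qquad\text{and}\qquad M_T^\circ=\sup_{1\le t\le LT}\Delta_{T,t}^\circ .
\]

\section{Asymptotics}

Throughout this section ${\cal H}_0$ holds, and $\alpha(n)$ denotes the strong mixing coefficients of $\{X_j\}$. We first assume only the following.
\begin{description}
\item{\bf (A1)} $\alpha(n)\le An^{-3}$ for all $n\ge1$.
\end{description}
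Write $K(x,y)=\ip{\phi(x)}{\phi(y)}$, where $\phi$ is a measurable map into the unit ball of a real separable Hilbert space $\HH$. For the ECF, $\phi(x)$ is the function $u\mapsto e^{iu'x}$ in $L^2(w)$, regarded as a real space. Put
\[
\mu=E\phi(\Upsilon_0),\qquad \xi_j=\phi(\Upsilon_j)-\mu,\qquad \Sigma_h=E(\xi_0\otimes\xi_h),\qquad\Sigma=\sum_{h\in\mathbb Z}\Sigma_h .
\]
Under {\bf (A1)} the series converges in trace norm. Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of $\Sigma$, and let $\tau=\sum\lambda_k$ and $\sigma^2=\sum\lambda_k^2$. With independent standard Brownian motions $B_k$, define
\[
Z(s)=\sum_k\lambda_kB_k^2(s),\quad Z^\circ(s)=Z(s)-\tau s,\quad
\cM=\sup_{0<s\le s_*}\frac{Z(s)}{s^{2\gamma}},\quad \cM^\circ=\sup_{0<s\le s_*}\frac{Z^\circ(s)}{s^{2\gamma}} .
\]
All of these depend on $m$. We write $d_K(Y,Y')=\sup_x|P(Y\le x)-P(Y'\le x)|$.

\head{Theorem 1}{\it Assume {\bf (A1)}. There are constants $c=c(\gamma)>0$ and $C=C(A,\gamma,L)$ such that, for all $T$, all $m$ and all $\phi$ with $\sigma>0$,
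\[
d_K(M_T,\cM)\le C\,m^2\sigma^{-1}T^{-c}.
\]}

\head{Remark 1}{\it (a) In Theorem 1 the $X_j$ may take values in any measurable space. The choice $m=1$, $\phi(y)=f(y,\cdot)$, suitably scaled, covers the statistics in Theorems 1 and 2 of LMP for bounded $f$ and integrable $w$. Their conditions on the continuity of $f$ and on pointwise variances are not needed. Their trimming constant $\eta$ may be zero for every $\gamma<1/2$, which answers the question in their Remark 1(a).

(b) Theorem 1 of LMP states the limit $\tau\sup_sB_1^2(s)/s^{2\gamma}$, because one Brownian motion is used for all values of $u$. The logarithmic tail of a Gaussian supremum gives $\log P(\cM>x)\sim-x/(2\lambda_1s_*^{1-2\gamma})$. Hence the two laws agree only if $\lambda_1=\tau$, that is, if $\Sigma$ has rank one. Independent uniform observations on $[0,2\pi]$ with $f(y,u)=\cos(y+u)$ satisfy their assumptions and give rank two.}
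\medskip

To let $m$ grow we need a lower bound for $\sigma$, and we turn to the Gaussian weight.
\begin{description}
\item{\bf (A2)} $K$ is given by (\ref{gauss}) with $a$ fixed, $X_0$ is not constant, and $E\log(1+X_0^2)<\infty$.
\end{description}
Let $\Upsilon,\widetilde\Upsilon$ be independent copies of $\Upsilon_0$, and put
\[
\rho_p=\{EK^p(\Upsilon,\widetilde\Upsilon)\}^{1/p},\qquad \rho=\rho_2,\qquad\kappa=\rho_1=\|\mu\|^2 .
\]

\head{Lemma 1}{\it Under {\bf (A1)} and {\bf (A2)} there is a constant $C$ such that, for all large $m$, we have $\kappa\ge e^{-Cm}$, $\sigma\ge\rho/3$ and $\tau\ge1/2$.}
\medskip

Theorem 1 therefore applies when $m\to\infty$ and $m\le c\log T$ for a small $c>0$. To find the largest admissible constant we use two more conditions.
\begin{description}
\item{\bf (A3)} $m\to\infty$, $m=O(\log T)$, $b/\log T\to\infty$, $b=T^{o(1)}$, and $\alpha(\lfloor b/2\rfloor)=O(T^{-r})$ for every $r$.
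\item{\bf (A4)} $T^{1/q-1}\max_{1\le h\le2b}(EK_{0h}^q)^{1/q}=O(T^{-\epsilon}\rho)$ for some $q\in(1,2]$ and $\epsilon>0$.
\end{description}
A band $b$ as in {\bf (A3)} exists whenever $\alpha(n)$ decays faster than every power. For geometric mixing one may take $b=\lceil\log^2T\rceil$. Condition {\bf (A4)} is used only for the original detector. It holds if $\rho\ge T^{\epsilon-1/2}$, and for independent data it holds at every $m$. The decisive quantity is
\[
R_T(p)=T^{2/p-1}\rho_p/\rho .
\]

\head{Theorem 2}{\it Assume {\bf (A1)}--{\bf (A3)}.

(a) Suppose $R_T(p)=O(T^{-\epsilon})$ for some $p\in(2,3]$ and $\epsilon>0$. Then $d_K(M_T^\circ,\cM^\circ)\to0$. If {\bf (A4)} holds, then also $d_K(M_T,\cM)\to0$.

(b) Suppose $R_T(p)=O(T^{-\epsilon})$ for some $p\in(1,2)$ and $\epsilon>0$. Then $M_T^\circ=o_P(\sigma)$ and $d_K(M_T^\circ,\cM^\circ)\to1$. If {\bf (A4)} holds, then also $M_T=\tau s_*^{1-2\gamma}+o_P(\sigma)$ and $\liminf d_K(M_T,\cM)>0$.}

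\head{Corollary 1}{\it Assume {\bf (A1)}--{\bf (A3)}. Suppose that $\Lambda(p)=\lim_m m^{-1}\log EK^p(\Upsilon,\widetilde\Upsilon)$ exists near $p=2$ and is differentiable at $2$. Put $H=2\Lambda'(2)-\Lambda(2)$. Then part (a) of Theorem 2 applies if $\limsup mH/\log T<2$, and part (b) applies if $\liminf mH/\log T>2$.}

\head{Remark 2}{\it The constant $2$ reflects the $T^2$ pairs of windows. Informally, $EK^2$ comes from pairs of probability about $e^{-mH}$, and these occur in the sample only if $T^2e^{-mH}$ is large. For independent vectors and a single time point, Theorem 2 of Huang et al.\ (2023) requires the ratio $T^{1/p-1/2}\rho_p/\rho$ to vanish. That ratio would give half of the range in Corollary 1. The full range rests on inequality (\ref{psd}) in the Appendix, which uses positive definiteness.}

\section{The resampling procedure}

Critical values can be simulated from a subseries estimate of $\Sigma$ in the manner of Carlstein (1986). For fixed kernels, a related spectral calibration is given by Boniece et al.\ (2026).
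\begin{enumerate}
\item Put $\ell=\lfloor\sqrt T\rfloor$ and divide $\{1,\ldots,\ell^2\}$ into consecutive blocks $I_1,\ldots,I_\ell$ of length $\ell$.
\item Form the matrix with entries $\ell^{-2}\sum_{i\in I_k,j\in I_l}K_{ij}$, center its rows and columns, and compute its eigenvalues $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$.
\item Let $\widehat c_\alpha$ be the $(1-\alpha)$-quantile, given the data, of $\widehat{\cM}=\sup_{0<s\le s_*}s^{-2\gamma}\sum_k\widehat\lambda_kB_k^2(s)$.
\end{enumerate}

\head{Theorem 3}{\it Let $\{X_j\}$ be stationary and satisfy {\bf (A1)} and {\bf (A2)}, and let $0<\alpha<1$. There is $c>0$ such that the following hold whenever $m\to\infty$ and $m\le c\log T$.

(a) Under ${\cal H}_0$, $P(M_T>\widehat c_\alpha)\to\alpha$.

(b) Let $0\le\vartheta<L$. Suppose that the observations after time $\lfloor(1+\vartheta)T\rfloor$ come from a stationary process which satisfies {\bf (A1)} and whose law differs from that of $\{X_j\}$. Then $P(M_T>\widehat c_\alpha)\to1$.}
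\medskip

Any sequence $m\to\infty$ with $m=o(\log T)$ thus gives a procedure that is consistent against every such change, whichever finite-dimensional distribution is affected.

\section{Examples}

For independent data the threshold applies to both detectors, and the limits are pivotal.

\head{Corollary 2}{\it Let the $X_j$ be i.i.d.\ with law $F$ and assume {\bf (A2)} and {\bf (A3)}. Let $H$ be the relative entropy, with respect to $F\otimes F$, of the probability measure proportional to $e^{-(x-y)^2/2a}F(dx)F(dy)$. If $\limsup mH/\log T<2$, then
\[
\frac{M_T-\tau s_*^{1-2\gamma}}{\sqrt2\,\sigma s_*^{1-2\gamma}}\stackrel d\longrightarrow N(0,1),\qquad
\frac{M_T^\circ}{\sqrt2\,\sigma}\stackrel d\longrightarrow\sup_{0<v\le s_*^2}\frac{B_1(v)}{v^\gamma}.
\]
If $\liminf mH/\log T>2$, both left-hand sides tend to zero in probability.}
\medskip

The first limit is normal because the drift $\tau s^{1-2\gamma}$ pushes the maximum of the original detector to the end of the monitoring period. The off-diagonal detector has no such drift.

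Next let $\{X_j\}$ be a causal invertible Gaussian ARMA process with spectral density $f$. It is geometrically mixing, and $EK^p(\Upsilon,\widetilde\Upsilon)=\det\{I+(p/a)\,\mathrm{Cov}(\Upsilon)\}^{-1/2}$. Szeg\H o's limit theorem gives $\Lambda(p)=-(4\pi)^{-1}\int_{-\pi}^\pi\log(1+2\pi pf/a)$. Hence Corollary 1 applies with
\[
H=\frac1{4\pi}\int_{-\pi}^{\pi}\Big\{\log\Big(1+\frac{4\pi f(x)}a\Big)-\frac{4\pi f(x)}{a+4\pi f(x)}\Big\}dx .
\]
For standard white noise and $a=1$ we get $H=\frac12\log3-\frac13$, and the threshold is about $9.26\log T$.

\section{Conclusion}

The Gaussian approximation of the ECF monitor holds over the whole monitoring period and for windows of logarithmic length. Under the conditions of Corollary 1 the largest admissible length is known to first order. We have not treated the boundary case $mH/\log T\to2$, the limit law above the threshold, or the exact threshold of the original detector when {\bf (A4)} fails. The estimated critical values are justified only in the smaller range of Theorem 3. We have not studied finite-sample performance.

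\section{Appendix}

Constants $c,C>0$ may change from line to line. We write $\|Y\|_r=(E\|Y\|^r)^{1/r}$, $\cF_j=\sigma(X_i,i\le j)$, $S_I=\sum_{i\in I}\xi_i$ and $S_n=S_{[1,n]}$. The mixing coefficients of $\{\Upsilon_j\}$ are at most $\alpha_h$, where $\alpha_h=\alpha(h-m+1)$ for $h\ge m$ and $\alpha_h=1$ otherwise. We use three known inequalities.

First, Dehling and Philipp (1982, Lemma 2.2) consider bounded Hilbert-valued $Y,Y'$ that are measurable with respect to $\sigma$-fields ${\cal B},{\cal A}$ with mixing coefficient $\alpha$. They show that $|E\ip Y{Y'}-\ip{EY}{EY'}|\le C\alpha\|Y\|_\infty\|Y'\|_\infty$ with an absolute constant $C$. Taking for $Y'$ the direction of $E(Y|{\cal A})-EY$ and interpolating gives
\begin{equation}\label{DP}
\|E(Y|{\cal A})-EY\|_r\le C\alpha^{1/r}\|Y\|_\infty,\qquad r\ge1 .
\end{equation}
We also apply this to operators in the Hilbert--Schmidt norm. In particular $\Sigma_h$ has trace norm at most $C\alpha_{|h|}$, so $\sigma\le\tau\le Cm$.

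Second, for a real adapted stationary sequence with partial sums $S_n$ and $r\ge2$, Peligrad et al.\ (2007, Theorem 1) prove
\[
\big\|\max_{k\le n}|S_k|\big\|_r\le C_r\sqrt n\Big\{\|S_1\|_r+\sum_{j\le n}j^{-3/2}\|E(S_j|\cF_0)\|_r\Big\}.
\]
This extends to $\HH$. Apply it to $\ip{\xi_j}g$ with $g$ standard normal on a finite-dimensional subspace, take $L^r$ norms in $g$, and let the subspace increase. For $r\le5$ we have $\sum_hh^{-1/2}\alpha_h^{1/r}\le C\sqrt m$, so (\ref{DP}) yields
\begin{equation}\label{PUW}
\big\|\max_{k\le n}\|S_k\|\big\|_r\le C\sqrt{mn},\qquad2\le r\le5 .
\end{equation}

Third, for martingale differences $d_j$ with conditional variances $v_j$, and $r\ge2$,
\begin{equation}\label{BR}
\Big\|\max_k\Big|\sum_{j\le k}d_j\Big|\Big\|_r\le C_r\Big\|\sum v_j\Big\|_{r/2}^{1/2}+C_r\Big(\sum\|d_j\|_r^r\Big)^{1/r}.
\end{equation}
For $1<r\le2$ this holds without the first term (Hall and Heyde, 1980, Theorems 2.10 and 2.11).

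\head{Proof of Lemma 1}Let ${\cal N}$ be an independent standard normal vector and let $p_m$ be the density of $\Upsilon+\sqrt a\,{\cal N}$. Then $\kappa=(4\pi a)^{m/2}\int p_m^2$. For a large constant $D$, Markov's inequality shows that
\[
{\cal E}_m=\Big\{z:\sum_i\log(1+z_i^2)\le Dm\Big\}
\]
has $p_m$-measure at least $1/2$. Its volume is at most $(\pi e^D)^m$. The Cauchy--Schwarz inequality gives $\kappa\ge e^{-Cm}$.

Let $v=\mathrm{Var}(X_0)\in(0,\infty]$. We claim that $\kappa\ge e^{-mv_1/2a}$ for some $v_1<v$. For $v=\infty$ this has just been shown. Otherwise we may assume $EX_0=0$. Put $\mu_u=E\phi(\sqrt u\,{\cal N})$. From $\kappa\ge\ip\mu{\mu_u}^2/\|\mu_u\|^2$, Gaussian integration and Jensen's inequality,
\[
m^{-1}\log\kappa\ge\tfrac12\log(1+u/a)-\log(1+u/2a)-v/(2a+u).
\]
At $u=0$ the right side equals $-v/2a$ and has a positive derivative. The claim follows.

Choose $v_2\in(v_1,v)$, and truncate the squared coordinates of $\Upsilon-\widetilde\Upsilon$ at a level for which their mean exceeds $2v_2$. They form a bounded sequence with mixing coefficients at most $2\alpha(n)$. By (\ref{PUW}) with window length one and $r=5$, we get $P(\|\Upsilon-\widetilde\Upsilon\|^2<2mv_2)\le Cm^{-5/2}$. Splitting $EK$ on this event gives
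\begin{equation}\label{gap}
\kappa\le e^{-mv_2/2a}+C\rho m^{-5/4}\le C\rho m^{-5/4}.
\end{equation}

Now fix $y$ and put $f=K(\cdot,y)$, $f_r=\|f(\Upsilon)\|_r$ and $\Pi(x)=P(f(\Upsilon)>x)$. Since $f\ge0$, every autocovariance of $f(\Upsilon_j)$ is at least $-f_1^2$. By Hoeffding's identity, the one at lag $h\ge m$ is also at least $-\iint\min\{\Pi(x)\Pi(x'),\alpha_h\}dxdx'$. We have $\sum_{h\ge m}\min(z,\alpha_h)\le Cz^{2/3}$ and
\[
\int_0^\infty\Pi^{2/3}\le\int_0^\infty\min(f_1/x,f_2^2/x^2)^{2/3}dx=6f_1^{1/3}f_2^{2/3}.
\]
Young's inequality then gives
\[
\ip{\Sigma\phi(y)}{\phi(y)}\ge f_2^2-2mf_1^2-Cf_1^{2/3}f_2^{4/3}\ge\tfrac12f_2^2-Cmf_1^2 .
\]
Let $\Gamma=E\{\phi(\Upsilon)\otimes\phi(\Upsilon)\}$, so that $\|\Gamma\|_{\HS}=\rho$. Averaging over $y=\widetilde\Upsilon$ gives
\[
\sigma\rho\ge\ip\Sigma\Gamma_{\HS}\ge\tfrac12\rho^2-Cm\ip{\Gamma\mu}\mu\ge\tfrac12\rho^2-Cm\rho\kappa .
\]
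By (\ref{gap}), $\sigma\ge\rho/3$ for large $m$. Finally $\tau=\sum_h(EK_{0h}-\kappa)\ge1-2m\kappa-C\kappa^{2/3}$, and this bound tends to one.\eop
\medskip

The next three lemmas serve both theorems.

\head{Lemma 2}{\it The following hold uniformly in $\Sigma\ne0$.

(a) $E\sup_{s\le r}s^{-2\gamma}|Z^\circ(s)|\le C\sigma r^{1-2\gamma}$. This remains true if the $\lambda_k$ have arbitrary signs.

(b) $P(\cM\le\varepsilon\tau)\le C\sqrt\varepsilon$ and $P(Z^\circ(s)\ge c\sigma s)\ge c$. Moreover, $P(\cM^\circ\le\varepsilon\sigma)\to0$ as $\varepsilon\to0$.

(c) Let $\iota\in\{0,1\}$, $0<\delta<s_*$ and $Y=\sup_{\delta\le s\le s_*}s^{-2\gamma}\{Z^\circ(s)+\iota\tau s\}$. Then, for all $x$,
\[
P(x<Y\le x+\varepsilon\sigma)\le C\varepsilon^{2/5}/\delta .
\]}

\head{Proof}(a) The process $Z^\circ$ is a martingale with variance $2\sigma^2s^2$. Apply Doob's inequality on dyadic intervals.

(b) The first probability is at most
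\[
e\,Ee^{-Z(1/2)/\varepsilon\tau}=e\prod_k(1+\lambda_k/\varepsilon\tau)^{-1/2}\le e\sqrt\varepsilon .
\]
The variable $Z^\circ(s)/\sigma s$ has mean zero, variance $2$ and fourth moment at most $60$. The Paley--Zygmund inequality for its positive part gives the second assertion. For the third, let $r_j=s_*n^{-2j}$ for $0\le j\le n$. For $j<n$ the variables
\[
V_j=(\sigma r_j)^{-1}\sum_k\lambda_k\big[\{B_k(r_j)-B_k(r_{j+1})\}^2-(r_j-r_{j+1})\big]
\]
are independent. They satisfy $P(V_j\ge2c)\ge c$ and $\|V_j-Z^\circ(r_j)/\sigma r_j\|_2\le C/n$. Hence $P(\cM^\circ<c\sigma r_n)\le(1-c)^n+C/n$ for every $n\ge2$.

(c) We may assume $\varepsilon^{2/5}\le\delta$. Put $g(s)=xs^{2\gamma}+(1-\iota)\tau s$ and $Y'=\sup_{\delta\le s\le s_*}\{Z(s)-g(s)\}$. It suffices to bound $P(0<Y'\le\varepsilon\sigma)$.

Suppose first that $\lambda_1\ge\varepsilon^{1/5}\sigma$. Condition on the bridge $B_1(s)-sB_1(1)$ and on $B_2,B_3,\ldots$. Then $Y'-\lambda_1\delta^2z^2$ is a convex function of $z=B_1(1)$. The event therefore confines $z$ to two intervals of length at most $(\varepsilon\sigma/\lambda_1\delta^2)^{1/2}\le\varepsilon^{2/5}/\delta$.

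Otherwise put $\theta_k=\varepsilon\lambda_k/\delta\sigma$ and $\widetilde B_k(s)=B_k(s)+\theta_kB_k(\delta)$ on $[\delta,1]$. This changes only the variances of the initial values. The relative entropy between the two laws is at most $\sum\theta_k^2$, so their total variation distance is at most $\varepsilon/\delta$. Also
\[
\widetilde Z(s)-Z(s)\ge2\sum_k\lambda_k\theta_kB_k(\delta)B_k(s).
\]
The right side is a martingale with mean $2\varepsilon\sigma$ and variance at most $8\varepsilon^2\lambda_1^2/\delta$. By Doob's inequality it stays above $\varepsilon\sigma$ except with probability $8\varepsilon^{2/5}/\delta$. Thus $P(Y'\le\varepsilon\sigma)\le P(Y'\le0)+9\varepsilon^{2/5}/\delta$.\eop
\medskip

Let $2m\le b\le T$ and $2\le d\le T$, with $d$ a multiple of $L+1$ if $L<\infty$. Put $N=dT$. We allow $t=\infty$, with $s_\infty=1$, and define the grid
\[
t_k=\min\{t:s_t\ge k/d\},\qquad u_k=s_{t_k},\qquad0\le k\le d .
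\]
Then $0<u_k-u_{k-1}\le2/d$, the point $s_*$ is one of the $u_k$, and $\omega_i(t_k)=0$ for $i>N$. For a sequence $x$ in $\HH$, let
\[
Q_t(x)=\sum_{|i-j|>2b}\omega_{ij}(t)\ip{x_i}{x_j},\qquad{\bf Q}(x)=(Q_{t_k}(x))_{1\le k\le d},\qquad Q_t=Q_t(\xi).
\]
Let $G_i$ be i.i.d.\ $N(0,\Sigma)$, independent of the data. By a {\it row sum} over an interval $I$ we mean any of
\[
\ip{S_I}{\xi_j}\ \ (j\ge\max I+b),\qquad\ip{S_I}{G_j},\qquad\sum_{i\in I}\ip{G_i}{\xi_j},\qquad\sum_{i\in I}\ip{G_i}{G_j}\ \ (j\notin I).
\]

\head{Lemma 3}{\it Assume {\bf (A1)} and let $2<p\le3$. Suppose every row sum over $I\subset[1,N]$ has $L^2$ norm at most $\beta_2\sqrt{|I|}$ and $L^p$ norm at most $\beta_p\sqrt N$. Let $F:\mathbb R^d\to[0,1]$ be smooth, with partial derivatives of order $j\le3$ bounded by $C\varepsilon^{-j}$. Then $|EF({\bf Q}(\xi))-EF({\bf Q}(G))|\le Cd^6{\cal R}(\varepsilon)$, where
\[
{\cal R}(\varepsilon)=\frac{b^2\beta_p^p}{\varepsilon^pT^{p/2-1}}+\frac{b^2\beta_2^2}{\varepsilon^2\sqrt T}+\frac{\sqrt{mT}\,\alpha_b^{3/4}}\varepsilon+\frac m{\varepsilon^2}\Big(b\alpha_b^{1/2}+\sum_{h>b}\alpha_h\Big).
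\]}

\head{Proof}We compare $(\xi_1,\ldots,\xi_l,G_{l+1},\ldots,G_N)$ with the sequence in which $\xi_l$ is replaced by $G_l$, and sum over $l\le N$. Indices below one are omitted. Put
\[
W_{jk}=2\sum_{i<j-2b}\omega_{ij}(t_k)\xi_i+2\sum_{i>j+2b}\omega_{ij}(t_k)G_i,\qquad W_jx=(\ip{W_{jk}}x)_{k\le d}.
\]
The map ${\bf Q}$ is jointly affine in the coordinates $l-2b,\ldots,l$. Let $x_0$ be its value when these coordinates are set to zero. The two values to be compared are $x_0+y_1+y_2+y$ and $x_0+y_1+y_2+z$, where
\[
y_1=\sum_{j=l-2b}^{l-b-1}W_j\xi_j,\qquad y_2=\sum_{j=l-b}^{l-1}W_j\xi_j,\qquad y=W_l\xi_l,\qquad z=W_lG_l .
\]
Each coordinate of $W_j\xi_j$ or $z$ is a combination of at most four row sums, with coefficients bounded by $2/T$. By (\ref{PUW}), $\|W_{lk}\|_4\le C\sqrt{md/T}$.

In the maximum norm, $F''$ is bounded by $Cd^2\varepsilon^{-2}$ and is H\"older of order $p-2$ with constant $Cd^3\varepsilon^{-p}$. Hence
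\[
F(x_0+y_1+y_2+y)-F(x_0+y_1+y_2)=F'(x_0+y_1)y+F''(x_0)[y_2+\tfrac12y,y]+r,
\]
with $|r|\le Cd^3\varepsilon^{-p}|y|(|y_1|+|y_2|+|y|)^{p-1}$. The same expansion holds with $z$ in place of $y$, and there the terms linear in $z$ have mean zero. By H\"older's inequality, the remainders contribute the first term of ${\cal R}$.

We have $F'(x_0+y_1)y=\ip W{\xi_l}$, where $W$ is measurable with respect to $\cF_{l-b}\vee\sigma(G)$ and $\|W\|_4\le Cd^2\varepsilon^{-1}\sqrt{m/T}$. Applying (\ref{DP}) with $r=4/3$ gives the third term of ${\cal R}$.

Call $l$ regular if $l>b$ and every sequence $\omega_\cdot(t_k)$ is constant on $[l-b,l]$. At most $(d+1)b$ indices are not regular. For each of them the second-order terms have expectation at most $Cd^3\varepsilon^{-2}b\beta_2^2/T$ in absolute value. For regular $l$ and $l-b\le j<l$, the vector $(W_j-W_l)\xi_j$ involves only row sums of length at most $b$. Replacing $y_2$ by $\sum_{j=l-b}^{l-1}W_l\xi_j$ therefore costs at most $Cd^3\varepsilon^{-2}\beta_2^2(b/T)^{3/2}$. After summation, both errors are covered by the second term of ${\cal R}$.

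For regular $l$ we are left with
\[
E\Big\langle\Theta,\ \sum_{j=l-b}^{l-1}\xi_j\otimes\xi_l+\tfrac12\xi_l\otimes\xi_l-\tfrac12\Sigma\Big\rangle_{\HS},\qquad
\Theta=\sum_{k,k'}\partial_{kk'}F(x_0)\,W_{lk}\otimes W_{lk'} .
\]
The operator $\Theta$ is symmetric and measurable with respect to $\cF_{l-2b}\vee\sigma(G)$, and $\|\Theta\|_2\le Cd^3\varepsilon^{-2}m/T$. By (\ref{DP}), replacing the second factor by its mean costs at most $C\|\Theta\|_2b\alpha_b^{1/2}$. The symmetric part of that mean is $-\frac12\sum_{|h|>b}\Sigma_h$. This gives the last term of ${\cal R}$.\eop
\medskip

Let $(\iota,V_t)$ be either $(1,U_t-\tau s_t)$ or $(0,U_t^\circ)$, and put
\[
M_\iota=\sup_{1\le t\le LT}s_t^{-2\gamma}(V_t+\iota\tau s_t),\qquad
\cM_\iota=\sup_{0<s\le s_*}s^{-2\gamma}\{Z^\circ(s)+\iota\tau s\}.
\]
These are $M_T,\cM$ for $\iota=1$ and $M_T^\circ,\cM^\circ$ for $\iota=0$. Take $1/d\le\delta\le1/8$ and $k_0=\lceil\delta d\rceil$, so that $\delta\le u_{k_0}\le3\delta$. Superscripts $-$ and $+$ denote the suprema restricted to $s\le u_{k_0}$ and to $s>u_{k_0}$. Considering separately the arguments above and below a number $x_0$ gives
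\begin{equation}\label{split}
d_K(M_\iota,\cM_\iota)\le d_K(M_\iota^+,\cM_\iota^+)+P(M_\iota^->x_0)+2P(\cM_\iota^->x_0)+P(\cM_\iota\le x_0).
\end{equation}
With $t$ ranging over finite values, define
\[
\Omega=\max_{k\le d}\ \sup_{t_{k-1}<t\le t_k}|V_t-Q_{t_k}|+d^{-1}\max_{k\le d}|Q_{t_k}| .
\]

\head{Lemma 4}{\it Under the conditions of Lemma 3,
\[
d_K(M_\iota^+,\cM_\iota^+)\le C\big\{\delta^{1/5}+\delta^{-5}\big(E\Omega/\sigma+d^{-1/4}+d\sqrt{b/T}\big)+d^6{\cal R}(\delta^4\sigma)\big\}.
\]}

\head{Proof}Let $\Psi(y)=\max_{k_0<k\le ds_*}u_k^{-2\gamma}(y_k+\iota\tau u_k)$. The drift $\tau s^{1-2\gamma}$ is increasing, so its supremum over a cell of the grid is its value at $u_k$. Hence $|M_\iota^+-\Psi({\bf Q}(\xi))|\le C\delta^{-2}\Omega$.

By (\ref{omega}) we may construct $Z$ so that $Z(u_k)=\sum_{i,j}\omega_{ij}(t_k)\ip{G_i}{G_j}$ for all $k$. Then $Z^\circ(u_k)-Q_{t_k}(G)$ has mean zero and variance $2\sigma^2\sum_{|i-j|\le2b}\omega_{ij}^2(t_k)\le C\sigma^2bd/T$. The oscillation of the martingale $Z^\circ$ on one cell has $L^4$ norm at most $C\sigma d^{-1/2}$. It follows that
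\[
E|\cM_\iota^+-\Psi({\bf Q}(G))|\le C\delta^{-2}\sigma\big(d^{-1/4}+d\sqrt{b/T}\big).
\]
Let $f$ be smooth and nonincreasing, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. The function
\[
F(y)=\prod_{k_0<k\le ds_*}f\{(y_k+\iota\tau u_k-xu_k^{2\gamma})/\delta^4\sigma\}
\]
lies between the indicators of $\{\Psi\le x\}$ and $\{\Psi\le x+\delta^3\sigma\}$. Apply Lemma 3 to $F$, and Markov's inequality at level $\delta^3\sigma$ to the two discretization errors. The argument $x$ is shifted by at most $3\delta^3\sigma$ in total. By Lemma 2(c) this shift costs at most $C\delta^{1/5}$.\eop

\head{Proof of Theorem 1}Take $\iota=1$, $p=3$ and $b=\lceil T^{4/17}\rceil$. Since $\sigma\le Cm$, we may assume that $T$ is large and $2m\le b$. By (\ref{PUW}), Lemma 3 applies with $\beta_2=\beta_3=Cm$. As $\alpha_b\le Cb^{-3}$,
\[
{\cal R}(\delta^4\sigma)\le C(m/\delta^4\sigma)^3T^{-1/34}.
\]
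Let $Y_t=T^{-1/2}\sum_i\omega_i(t)\xi_i$, so that $U_t=\|Y_t\|^2$, also for $t=\infty$. For $0\le t'<t''\le\infty$ we claim that
\begin{equation}\label{osc}
\Big\|\sup_{t'\le t\le t''}\|Y_t-Y_{t'}\|\Big\|_4\le C\sqrt{m(s_{t''}-s_{t'})}.
\end{equation}
Write $n=T+t$, and define $n',n''$ likewise. If $n''\le2n'$, apply (\ref{PUW}) to
\[
Y_t-Y_{t'}=\sqrt T\{(S_n-S_{n'})/n-(n-n')S_{n'}/nn'\}.
\]
If $n''>2n'$, apply (\ref{PUW}) to $S_n/n$ on dyadic ranges. This gives the bound $C\sqrt{mT/n'}$, and here $s_{t''}-s_{t'}\ge T/2n'$. The claim follows.

By (\ref{osc}), the largest oscillation of $V_t$ on a cell has mean at most $Cmd^{-1/4}$. Also $E\sup_t|V_t|\le Cm$, and a dyadic decomposition gives
\begin{equation}\label{early}
EM_1^-\le Cm\delta^{1-2\gamma}.
\end{equation}
At a grid point, $V_t-Q_t=\sum_{|h|\le2b}\sum_i\omega_{i,i+h}(t)\ip{\xi_i}{\xi_{i+h}}-\tau s_t$. By (\ref{omega}) its mean is $O(b^2/T+b^{-2})$. By the covariance inequality each inner sum has variance at most $CbN/T^2$. Hence $\|V_{t_k}-Q_{t_k}\|_2\le C\sqrt d\,T^{-5/34}$, and
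\[
E\Omega\le Cm(d^{-1/4}+dT^{-5/34}).
\]
Take $d$ of order $T^{1/300}$ and $\delta=T^{-1/10000}$ in Lemma 4. Then use (\ref{split}) with $x_0=\tau\delta^{1/2-\gamma}$, together with (\ref{early}) and Lemma 2(a),(b). We obtain $d_K(M_T,\cM)\le C(m/\sigma)^3T^{-c}$. Since $d_K\le1$, the right side may be replaced by its cube root.\eop
\medskip

For Theorem 2 we need moment bounds on the scale $\rho$. Assume {\bf (A1)}--{\bf (A3)}, and write $\lesssim$ for inequality up to a factor $T^{o(1)}$. Call a term negligible if it is $O(T^{-r})$ for every $r$. Both $\alpha_b$ and $\sum_{h>b}\alpha_h\le C\alpha_b^{1/2}$ are negligible. By Lemma 1, $\rho_r\ge\kappa\ge T^{-C}$ for $r\ge1$, so negligible terms can be absorbed in the bounds below. Put $|x|_0=\ip{\Sigma_0x}x^{1/2}$.

By a {\it double sum of size} $(n,n')$ we mean
\[
\max_k\Big|\sum_{j\in J,\,j\le k}\ip{S_{I_j}}{\xi_j}\Big|,
\]
where $I_j$ and $J$ are intervals with $|I_j|\le n$, $|J|\le n'$ and $\max I_j\le j-b$.

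\head{Lemma 5}{\it Assume {\bf (A1)}--{\bf (A3)}.

(a) Let $1<r\le2$ and $n,n'\le T^\nu$ for a fixed $\nu$. A double sum of size $(n,n')$ has $L^r$ norm $\lesssim(nn')^{1/r}\rho_r$.

(b) Let $2<p\le3$ and $R=R_T(p)\le1$. Then Lemma 3 applies with $\beta_2\lesssim\rho$ and $\beta_p\lesssim\rho\sqrt R\,T^{1/2-1/p}$. For $T\le n\le N$ and $n'\le N$, a double sum of size $(n,n')$ has $L^p$ norm $\lesssim\rho(\sqrt{nn'}+dT\sqrt R)$.}

\head{Proof}Let $W_j$ be measurable with respect to $\cF_{j-b}$, possibly enlarged by variables independent of the data. Suppose that $\|W_j\|_6$ and the number of indices are bounded by a power of $T$. For $2\le r\le3$, up to a negligible term,
\begin{equation}\label{NM}
\Big\|\max_k\Big|\sum_{j\le k}\ip{W_j}{\xi_j}\Big|\Big\|_r\lesssim\Big(\sum_j\big\||W_j|_0\big\|_r^2\Big)^{1/2}+\Big(\sum_j\|\ip{W_j}{\xi_j}\|_r^r\Big)^{1/r}.
\end{equation}
For $1<r\le2$ the first term can be dropped. To see this, split the indices into residue classes modulo $b$. Apply (\ref{DP}) to $\xi_j$ and to $\xi_j\otimes\xi_j$, and use H\"older's inequality. Given $\cF_{j-b}$, the conditional mean of $\ip{W_j}{\xi_j}$ is then negligible in $L^r$. Its conditional second moment differs from $|W_j|_0^2$ by a term negligible in $L^{r/2}$. Now apply (\ref{BR}) in each class. The same argument works with time reversed.

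The power $K^r$ is again a Gaussian kernel, hence an inner product of unit vectors. The covariance inequality therefore gives $EK_{ij}^r\le\rho_r^r+C\alpha_b$ for $|i-j|\ge b$. The other terms in $\ip{\xi_i}{\xi_j}$ have $L^r$ norm at most $\rho_r$, by Jensen's inequality. Thus
\begin{equation}\label{pair}
\|\ip{\xi_i}{\xi_j}\|_r\le C\rho_r,\qquad|i-j|\ge b .
\end{equation}
The same bound holds for independent copies $\xi,\xi'$ of $\xi_0$. For $r\le2$, the reversed form of (\ref{NM}) now gives $\|\ip{S_{I_j}}{\xi_j}\|_r\lesssim n^{1/r}\rho_r$. The forward form then gives (a).

For (b) we first show that
\begin{equation}\label{psd}
\big\||\xi|_0\big\|_r^2\le\|\ip\xi{\xi'}\|_2\,\|\ip\xi{\xi'}\|_r\le C\rho\rho_r,\qquad r\ge2 .
\end{equation}
For $r=2$ the first relation is an equality. For $r>2$ let $D=E|\xi|_0^r$, $\eta=|\xi|_0^{r-2}$ and $\eta'=|\xi'|_0^{r-2}$. Then $D=\ip{E(\eta\,\xi\otimes\xi)}{\Sigma_0}_{\HS}$ and $\|\Sigma_0\|_{\HS}=\|\ip\xi{\xi'}\|_2$. By H\"older's inequality and independence,
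\[
\|E(\eta\,\xi\otimes\xi)\|_{\HS}^2=E(\eta\eta'\ip\xi{\xi'}^2)\le\|\ip\xi{\xi'}\|_r^2\,D^{2(r-2)/r}.
\]
The Cauchy--Schwarz inequality now yields (\ref{psd}).

Let $2\le r\le3$. Apply (\ref{NM}) with every $W_j$ equal to one independent vector $G^0\sim N(0,\Sigma_0)$. We have $\||G^0|_0\|_r\le C\rho$ and $\|\ip{G^0}{\xi}\|_r\le C\||\xi|_0\|_r$. Therefore
\begin{equation}\label{semi}
\big\||S_I|_0\big\|_r\le\|\ip{G^0}{S_I}\|_r\lesssim|I|^{1/2}\rho+|I|^{1/r}\sqrt{\rho\rho_r}.
\end{equation}
We next show that every row sum has $L^r$ norm
\begin{equation}\label{row}
\lesssim\sqrt{|I|\rho\rho_r}+|I|^{1/r}\rho_r .
\end{equation}
For $\ip{S_I}{\xi_j}$ this follows from the reversed form of (\ref{NM}), with (\ref{pair}) and (\ref{psd}). The other three row sums are conditionally Gaussian. For them we use
\[
\ip{\Sigma x}x\le(2b+1)|x|_0^2+C\|x\|^2\sum_{h>b}\alpha_h .
\]
Taking $x=G_1$ and averaging shows that $\sigma\lesssim\rho$. The three $L^r$ norms are thus $\lesssim\||S_I|_0\|_r$, $\lesssim|I|^{1/2}\||\xi|_0\|_r$ and $\lesssim|I|^{1/2}\rho$, up to negligible terms. So (\ref{row}) follows from (\ref{psd}) and (\ref{semi}).

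Taking $r=2$ in (\ref{row}) gives $\beta_2$. For $r=p$, substitute $\rho_p=R\rho T^{1-2/p}$. If $n\ge\max(|I|,T)$, then (\ref{semi}) is $\lesssim\rho\sqrt n$ and (\ref{row}) is $\lesssim\rho\sqrt{nR}\,T^{1/2-1/p}$. This gives $\beta_p$. Inserting both bounds in (\ref{NM}) with $W_j=S_{I_j}$ gives the bound for double sums.\eop

\head{Proof of Theorem 2}{\it Step 1: bounds for $Q_t$.} Write
\[
TQ_t=s_t^2A_0-2s_t(1-s_t)A_1(t)+(1-s_t)^2A_2(t).
\]
Here $A_0$, $A_1(t)$ and $A_2(t)$ are the sums of $\ip{\xi_i}{\xi_j}$ over $|i-j|>2b$ in the respective ranges $i,j\le T$; $i\le T<j\le T+t$; and $T<i,j\le T+t$. Their maxima over $t\le n$ are bounded by multiples of double sums of sizes $(T,T)$, $(T,n)$ and $(n,n)$. For $1<r\le2$ and $T\le n\le T^2$,
\begin{equation}\label{tail}
\Big\|\sup_{t\ge n}\big\{(1-s_t)|A_1(t)|+(1-s_t)^2|A_2(t)|\big\}\Big\|_r\lesssim T^{2/r}\rho_r(T/n)^{1-1/r}.
\end{equation}
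For $t\le T^\nu$ this follows from Lemma 5(a) on dyadic ranges. For $t>T^\nu$ we use
\[
|A_1(t)|\le\|S_T\|\,\|S_{T+t}-S_T\|+Cb^2,\qquad|A_2(t)|\le\|S_{T+t}-S_T\|^2+Cbt .
\]
By (\ref{PUW}) these values of $t$ contribute at most $Cb^2T^{(3-\nu)/2}$, which is small enough when $\nu$ is large. Lemma 5(a) and (\ref{tail}) give
\begin{equation}\label{Qsup}
\big\|\sup_t|Q_t|\big\|_r\lesssim\rho R_T(r)\quad(1<r\le2),\qquad
\big\|\max_{t\le n}|Q_t|\big\|_2\lesssim\rho\,n/T\quad(n\le T).
\end{equation}

{\it Step 2: the terms near the diagonal.} Let $0\le h\le2b$ and $1<q\le2$, and let $\chi_i=\chi(\Upsilon_i,\Upsilon_{i+h})$ with $|\chi|\le5$. We claim that
\begin{equation}\label{diag}
\Big\|\sup_t\Big|\sum_i\omega_{i,i+h}(t)\chi_i-s_tE\chi_0\Big|\Big\|_q\lesssim T^{1/q-1}(\|\chi_0\|_q+\rho).
\end{equation}
Put $P_n=\max_{k\le n}|\sum_{i\le k}(\chi_i-E\chi_0)|$. Split the indices modulo $3b$ and use (\ref{DP}) and (\ref{BR}). This gives $\|P_n\|_q\le Cbn^{1/q}\|\chi_0\|_q+Cn\alpha_b^{1/q}$ for all $n$. The coefficients $\omega_{i,i+h}(t)$ are constant on three intervals, so
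\[
\Big|\sum_i\omega_{i,i+h}(t)(\chi_i-E\chi_0)\Big|\le CT^{-1}\{P_T+(1-s_t)^2P_{T+t}\}.
\]
Summing over dyadic ranges of $T+t$, and using (\ref{omega}) for the mean, proves (\ref{diag}).

Let $g_i=\ip{\xi_i}\mu$. Then $Eg_i=0$, $\|g_i\|_2\le\rho$ and $K_{ij}=\ip{\xi_i}{\xi_j}+g_i+g_j+\kappa$. The bound for $A_0$, and (\ref{NM}) with $W_j$ proportional to $\mu$, give $\|\widehat\kappa-\kappa\|_2\lesssim\rho T^{-1/2}$. Since $\sum_i\omega_i(t)=0$ for finite $t$,
\begin{equation}\label{lin}
U_t^\circ-Q_t=-\sum_{|i-j|\le2b}\omega_{ij}(t)(g_i+g_j+\kappa-\widehat\kappa).
\end{equation}
For the original detector put $\chi_{ij}=\ip{\xi_i}{\xi_j}-1\{i=j\}$. Then $\tau=1+\sum_hE\chi_{0h}$, so up to a negligible term
\[
U_t-\tau s_t-Q_t=\sum_{|h|\le2b}\Big\{\sum_i\omega_{i,i+h}(t)\chi_{i,i+h}-s_tE\chi_{0h}\Big\}.
\]
As $K_{ii}=1$, we have $\|\chi_{0h}\|_q\le\|K_{0h}\|_q1\{h\ne0\}+3\rho$. Applying (\ref{diag}) to the last two displays, we find $c>0$ such that
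\begin{equation}\label{VQ}
E\sup_t|V_t-Q_t|\lesssim\rho T^{-c}
\end{equation}
for $\iota=0$, and under {\bf (A4)} also for $\iota=1$.

For $n\le T$ we have $\sum_{|i-j|\le2b}\max_{t\le n}|\omega_{ij}(t)|\le Cbn/T$. By (\ref{Qsup}) and (\ref{lin}), it follows that $E\max_{t\le n}|U_t^\circ|\lesssim\rho n/T$. A dyadic decomposition gives
\begin{equation}\label{early0}
E\max_{s_t\le3\delta}|\Delta^\circ_{T,t}|\lesssim\rho\,\delta^{1-2\gamma}.
\end{equation}

{\it Step 3: part (a).} Put $R=R_T(p)$ and $n_k=T+t_k$. For $1\le k<d$ we have $n_k\le\min(2n_{k-1},N)$ and $n_k-n_{k-1}\le2n_k^2/dT$. On the $k$th cell, $T|Q_t-Q_{t_k}|$ is at most a constant times
\[
\frac{|A_0|+|A_1(t_k)|+(T/n_k)|A_2(t_k)|}d+\frac T{n_k}|A_1(t)-A_1(t_k)|+\frac{T^2}{n_k^2}|A_2(t)-A_2(t_k)| .
\]
The two increments are controlled by double sums of sizes $(T,n_k-n_{k-1})$ and $(n_k,n_k-n_{k-1})$. By Lemma 5(b), the oscillation of $Q_t$ on this cell has $L^p$ norm $\lesssim\rho(d^{-1/2}+d\sqrt R)$. On the last cell it has $L^2$ norm $\lesssim\rho d^{-1/2}$, by (\ref{tail}). Together with (\ref{Qsup}) and (\ref{VQ}), this gives
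\[
E\Omega\lesssim\rho\,(d^{1/p-1/2}+d^2\sqrt R+T^{-c}).
\]
By Lemma 5(b) and $\sigma\ge\rho/3$,
\[
{\cal R}(\delta^4\sigma)\lesssim\delta^{-12}(R^{p/2}+T^{-1/2}).
\]
Take $d$ of order $T^{c_1}$ and $\delta=T^{-c_2}$, choosing first $c_1$ and then $c_2$ small. Lemma 4 gives $d_K(M_\iota^+,\cM_\iota^+)\to0$.

For $\iota=0$, apply (\ref{split}) with $x_0=\sigma\delta^{1/2-\gamma}$, and use (\ref{early0}) and Lemma 2(a),(b). For $\iota=1$, take $x_0=\tau\delta^{1/2-\gamma}$, and use (\ref{early}), $\tau\ge1/2$ and the same lemma.

{\it Step 4: part (b).} By (\ref{Qsup}) with $r=p$ and by (\ref{VQ}), $E\sup_t|V_t|\lesssim\rho T^{-c}$ for some $c>0$. With $\delta=T^{-c/2}$ it follows that $\sup_{s_t\ge\delta}s_t^{-2\gamma}|V_t|=o_P(\sigma)$. For $\iota=0$, (\ref{early0}) then gives $M_T^\circ=o_P(\sigma)$, and Lemma 2(b) gives $d_K(M_T^\circ,\cM^\circ)\to1$.

For $\iota=1$, the supremum of $\Delta_{T,t}$ over $s_t\le\delta$ is $o_P(1)$ by (\ref{early}). Since $\tau\ge\max(\sigma,1/2)$, we get $M_T=\tau s_*^{1-2\gamma}+o_P(\sigma)$. On the other hand, $P(\cM\ge\tau s_*^{1-2\gamma}+c\sigma)\ge c$ by Lemma 2(b).\eop

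\head{Proof of Corollary 1}We have
\[
\log R_T(p)=(2/p-1)\log T+m\{\Lambda(p)/p-\Lambda(2)/2\}+o(m).
\]
Since $m=O(\log T)$, the first two terms equal $\{-\frac14(p-2)(2-mH/\log T)+o(|p-2|)\}\log T$ as $p\to2$, uniformly in $T$. Take $p$ slightly above $2$ in the first case and slightly below $2$ in the second.\eop

\head{Proof of Corollary 2}Let $k(x,y)=e^{-(x-y)^2/4a}$, and let ${\cal K}$ be its integral operator on $L^2(F)$. Then $\Lambda(p)=\log Ek^p(X_0,X_1)$, and $2\Lambda'(2)-\Lambda(2)$ is the stated relative entropy. The operator ${\cal K}$ is nonnegative, has trace one and satisfies $\|{\cal K}\|_{\HS}<1$. Its rank therefore exceeds one, so its operator norm satisfies $\|{\cal K}\|<\|{\cal K}\|_{\HS}=\rho^{1/m}$.

For $h\ge1$, $K_{0h}$ is a product of $m$ factors $k(X_i,X_{i+h})$. The edges $\{i,i+h\}$ form vertex-disjoint paths. A path with $n$ edges has expectation $\ip1{{\cal K}^n1}\le\|{\cal K}\|^n$. Hence $EK_{0h}^q\le EK_{0h}\le\|{\cal K}\|^m\le\rho^q$ for $q$ close to one. This proves {\bf (A4)}.

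By Corollary 1 it remains to find the limits of $\cM$ and $\cM^\circ$. The windows are $(m-1)$-dependent, so $\lambda_1\le2m\|\Gamma\|=2m\|{\cal K}\|^m=o(\sigma)$. The continuous martingale $Z^\circ/\sigma$ has quadratic variation $4\sigma^{-2}\int_0^s\sum\lambda_k^2B_k^2$. This has mean $2s^2$ and variance $O(\lambda_1^2/\sigma^2)$. By the martingale functional central limit theorem and Lemma 2(a), $s^{-2\gamma}Z^\circ(s)/\sigma$ converges in $C[0,s_*]$ to $\sqrt2\,s^{-2\gamma}B_1(s^2)$. This gives the limit of $\cM^\circ$. Since $\tau/\sigma\ge\sigma/\lambda_1\to\infty$, it also gives $\cM=s_*^{-2\gamma}Z(s_*)+o_P(\sigma)$, and the normal limit follows.\eop

\head{Proof of Theorem 3}(a) Let $\zeta_k=\ell^{-1/2}S_{I_k}$, with average $\bar\zeta$. The $\widehat\lambda_k$ are the eigenvalues of $\widehat\Sigma=\ell^{-1}\sum_k\zeta_k\otimes\zeta_k-\bar\zeta\otimes\bar\zeta$. Write $\widehat\tau$ for its trace. The trace norm of $E(\zeta_1\otimes\zeta_1)-\Sigma$ is at most $Cm^2/\ell$. By (\ref{PUW}), $E\|\bar\zeta\|^2\le Cm/\ell$ and $E\|\zeta_k\|^4\le Cm^2$. At lag $n\ge2$, the covariances of the $\zeta_k\otimes\zeta_k$, and of the $\|\zeta_k\|^2$, are at most $C\ell^2\alpha_{(n-1)\ell}\le Cn^{-3}$. Hence
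\[
E\big(|\widehat\tau-\tau|+\|\widehat\Sigma-\Sigma\|_{\HS}\big)\le Cm^2T^{-1/4}.
\]
By Lemma 1 we may choose $c$ so that this is $o(\sigma)$ and the bound in Theorem 1 tends to zero.

Build $\widehat{\cM}$ and $\cM$ from the same Brownian motions. Lemma 2(a) and the Hoffman--Wielandt inequality show that $E(|\widehat{\cM}-\cM|\mid\text{data})=o_P(\sigma)$. By Lemma 2, for every small $\delta$,
\[
\sup_xP(x<\cM\le x+\varepsilon\sigma)\le C\varepsilon^{2/5}/\delta+C\delta^{(1-2\gamma)/4}.
\]
So $\cM$ has a continuous law, and its Kolmogorov distance to the conditional law of $\widehat{\cM}$ is $o_P(1)$. For each small $\varepsilon>0$, $\widehat c_\alpha$ therefore lies between the $(1-\alpha\pm\varepsilon)$-quantiles of $\cM$ with probability tending to one. Theorem 1 gives (a).

(b) Define $\mu^*$ and $p_m^*$ for the new process in the same way as $\mu$ and $p_m$. Then
\[
\|\mu-\mu^*\|^2=(4\pi a)^{m/2}\int(p_m-p_m^*)^2 .
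\]
Adding independent $N(0,a)$ noise to the two processes gives ergodic processes with different laws. By the ergodic theorem there are sets whose $p_m$-measure tends to one and whose $p_m^*$-measure tends to zero. Intersect them with the sets ${\cal E}_m$ from the proof of Lemma 1. The Cauchy--Schwarz inequality then gives $\|\mu-\mu^*\|^2\ge e^{-Cm}$ for large $m$, where $C$ does not depend on the new process.

Fix $\vartheta'\in(\vartheta,L)$ and put $t=\lfloor\vartheta'T\rfloor$. Apply (\ref{PUW}) to each stationary segment, noting that fewer than $m$ windows contain the change. This gives
\[
U_t^{1/2}\ge\frac{\vartheta'-\vartheta}{1+\vartheta'}\sqrt T\,e^{-Cm/2}-O_P(\sqrt m).
\]
By Markov's inequality and Lemma 2(a), $\widehat c_\alpha\le C\widehat\tau/\alpha=O_P(m)$. Part (b) follows once $c<1/C$.\eop

\section*{References}
{\small\parindent=0pt\parskip=3pt

Ben Arous, G., Bogachev, L.V. and Molchanov, S.A. (2005). Limit theorems for sums of random exponentials. {\it Probab. Theory Related Fields} 132.

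Boniece, B.C., Horv\'ath, L. and Trapani, L. (2025). Sequential monitoring for distributional changepoints using degenerate $U$-statistics. arXiv:2510.22368.

Boniece, B.C., Horv\'ath, L. and Trapani, L. (2026). Online detection of distributional changes for time series in metric spaces. arXiv:2608.26422.

Cai, L. and Hu, Q. (2026). Approximation theorems for high-dimensional canonical $U$-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.

Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. {\it Ann. Statist.} 14.

Chu, C.-S.J., Stinchcombe, M. and White, H. (1996). Monitoring structural change. {\it Econometrica} 64.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. {\it Ann. Probab.} 10.

D\"obler, C., Kasprzak, M. and Peccati, G. (2022). Functional convergence of sequential $U$-processes with size-dependent kernels. {\it Ann. Appl. Probab.} 32.

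Gao, H. and Shao, X. (2023). Two sample testing in high dimension via maximum mean discrepancy. {\it J. Mach. Learn. Res.} 24.

Hall, P. and Heyde, C.C. (1980). {\it Martingale Limit Theory and Its Application}. Academic Press.

Hong, Y., Wang, X. and Wang, S. (2017). Testing strict stationarity with applications to macroeconomic time series. {\it Internat. Econom. Rev.} 58.

Horv\'ath, L., Hu\v skov\'a, M., Kokoszka, P. and Steinebach, J. (2004). Monitoring changes in linear models. {\it J. Statist. Plann. Inference} 126.

Huang, K.H., Liu, X., Duncan, A.B. and Gandy, A. (2023). A high-dimensional convergence theorem for $U$-statistics with applications to kernel-based testing. arXiv:2302.05686.

Lee, S., Meintanis, S.G. and Pretorius, C. (2019). Fourier-type monitoring procedures for strict stationarity. arXiv:1908.10191.

Lippert, R.A., Huang, H. and Waterman, M.S. (2002). Distributional regimes for the number of $k$-word matches between two random sequences. {\it Proc. Natl. Acad. Sci. USA} 99.

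McGonigle, E.T. and Cho, H. (2025). Nonparametric data segmentation in multivariate time series via joint characteristic functions. {\it Biometrika} 112.

Peligrad, M., Utev, S. and Wu, W.B. (2007). A maximal $L_p$-inequality for stationary sequences and its applications. {\it Proc. Amer. Math. Soc.} 135.

Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. {\it ESAIM Probab. Statist.} 1.

Rotar', V.I. (1979). Limit theorems for polylinear forms. {\it J. Multivariate Anal.} 9.

Theiler, J. (1986). Spurious dimension from correlation algorithms applied to limited time-series data. {\it Phys. Rev. A} 34.

Zhang, Y., Kutta, T. and Shao, X. (2026). Online change-point monitoring for object-valued time series. arXiv:2609.10889.
\par}

\end{document}
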